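\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax uniform convergence rates for functional/longitudinal data with informative numbers of observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functional/longitudinal data in which the number of observations on a curve may depend on the curve in an unknown way. For every distribution of these counts, we find the minimax rates of uniform convergence for the mean, the covariance and the principal components. Each rate is that of a balanced design with an effective number of observations per curve. For the mean and the principal components this number is the harmonic mean of the counts. For the covariance it is a logarithmically corrected harmonic mean of fractional order. The order falls from two to one as the roughness of the sparsely observed curves is more tightly controlled. At order two the bound of Li and Hsing is optimal. At every smaller order it can be improved, in unbalanced designs by a power of the sample size, with an estimator whose resolution varies from curve to curve. For Gaussian curves the ordinary harmonic mean determines the exponents for both the mean and the covariance. We also find the minimax rate for the error variance for every fixed vector of counts.
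\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 62G20; secondary 62C20, 62R10.

\noindent\emph{Key words and phrases.} Functional data analysis, harmonic mean, hyperbolic cross, informative cluster size, minimax rate, principal components.

\section{Introduction}

The mean, the covariance and the principal components are the basic summaries of a sample of $n$ curves. In practice curve $i$ is seen only through $m_i$ noisy measurements, and the attainable accuracy depends on these counts. Yao, M\"uller and Wang (2005) and Hall, M\"uller and Wang (2006) developed the theory for sparse data. Li and Hsing (2010) allowed arbitrary counts, so that sparse and dense curves may occur in one sample. They gave every curve the same total weight in a local-linear smoother and proved almost sure uniform bounds. Put $N=n/\log n$ and $\gamma_s=(n^{-1}\sum_i m_i^{-s})^{-1}$. After optimization over the bandwidths, their bounds for the mean and the covariance are
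\begin{equation}\label{eq:LH}
N^{-1/2}+(N\gamma_1)^{-2/5}
\qquad\mbox{and}\qquad
N^{-1/2}+(N\gamma_2)^{-1/3}.
\end{equation}

Much has been learned since. Zhang and Wang (2016, 2018) analyzed and optimized general weights, and Zhou, Wei and Yao (2022) weakened the moment conditions for uniform convergence. Cai and Yuan (2011) obtained the $L^2$ minimax rate for the mean in the worst case over all counts with a given harmonic mean. Berger, Hermann and Holzmann (2023) and Berger and Holzmann (2024) found optimal uniform rates for curves observed on a common grid. Yan and Yao (2026) give $L^2$ minimax rates for the covariance and its eigenfunctions when all counts have the same order.

In this literature the counts are unrelated to the curves. That assumption is most doubtful when the counts are very unequal: a patient is often measured many times because of the course of the disease. In the analysis of clustered data this is called informative cluster size, and equal weight per cluster is the standard protection against it [Hoffman, Sen and Weinberg (2001), Williamson, Datta and Satten (2003)]. These are the weights of Li and Hsing. Weights that favor dense curves are in general inconsistent here, since dense curves do not represent sparse ones. We know of no minimax theory for this situation. In particular, it has not been clear whether the harmonic means in (\ref{eq:LH}) belong to the problem or only to the estimator.

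This paper answers that question for every design. The counts may be informative, while the observation times remain independent of the curves. We find that $\gamma_1$ belongs to the problem: the first rate in (\ref{eq:LH}) is minimax for the mean and for the principal components. The covariance behaves differently. Suppose that the roughness of the curves, as a function of their count, has a bounded $r$th moment. Then $\gamma_2$ must be replaced, up to a logarithmic correction that we determine exactly, by
\[
\gamma_q^{2/q},\qquad\mbox{where } 1/q+1/r=1.
\]
Smoothness of the covariance alone corresponds to $r=2$, and (\ref{eq:LH}) is then optimal. For $r>2$ it is not. The optimal estimator keeps the weights equal but smooths sparse curves more heavily. The error variance obeys a third law, in which the densest curves matter most.

Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:asymp} states and discusses the rates. Section~\ref{sec:sub} treats two submodels: Gaussian curves, and curves with smooth moments at each count. The proofs are in Section~\ref{sec:proof}.

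\section{Model and methodology}\label{sec:model}

The data are the counts $m_i\ge2$, the times $T_{ia}\in[0,1]$ and the responses
\[
Y_{ia}=X_i(T_{ia})+U_{ia},\qquad i=1,\ldots,n,\quad a=1,\ldots,m_i.
\]
The pairs $(X_i,m_i)$ are independent. Given $m_i=m$, the curve $X_i$ is a jointly measurable process with an unknown law $Q_m$. The times are i.i.d.\ with an unknown density $f$, and the errors are i.i.d.\ with mean zero and variance $\sigma^2$. The pairs, the times and the errors are mutually independent.

The laws of $m_1,\ldots,m_n$ will be called the \emph{design}. The design may change with $n$ in any way. Let $(X,M)$ be one of the $n$ pairs, chosen uniformly at random, and put
\[
\mu(t)=\E X(t),\qquad C(s,t)=\E\{X(s)X(t)\},\qquad R=C-\mu\otimes\mu,\qquad \gamma_s=1/\E(M^{-s}).
\]
Two cases are of main interest. If the pairs are i.i.d., then $\mu$ and $R$ are the population mean and covariance. If the counts are fixed, then $\gamma_s$ is as in (\ref{eq:LH}), and the model of Li and Hsing is the case where $Q_m$ does not depend on $m$.

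Let $\Phi$ be continuous and strictly increasing on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(1)=1$. The \emph{effective count} $\Gamma$ associated with $\Phi$ solves
\begin{equation}\label{eq:Gamma}
\E\,\Phi(\Gamma/M)=1.
\end{equation}
It equals $m$ if all counts equal $m$, and it equals $\gamma_s^{1/s}$ if $\Phi(u)=u^s$. The estimators use a sample version $\wh g$, the largest $g\in\{1,2,4,\ldots\}$ such that $g\le N^{1/4}$ and $n^{-1}\sum_i\Phi(g/m_i)\le2$.

We smooth with piecewise linear functions. The cells of level $j$ are the $2^j$ dyadic intervals of length $2^{-j}$. Let $P_j(s,x)$ be the kernel of the orthogonal projection in $L^2(f)$ onto the functions that are linear on each of these cells. Let $\wh P_j$ be the same kernel with $f$ replaced by the empirical distribution of all the times, or zero if that distribution is degenerate on this space. Put $D_j=P_j-P_{j-1}$ and $\wh D_j=\wh P_j-\wh P_{j-1}$, where $P_{-1}=\wh P_{-1}=0$. Let $I_j(s,x)$ equal $2^j$ if $s$ and $x$ lie in the same cell of level $j$, and zero otherwise. For functions $G$ of one variable and $H$ of two variables, write
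\[
Z_i(G)=\frac1{m_i}\sum_aG(T_{ia})Y_{ia},\qquad
Z_i(H)=\frac1{m_i(m_i-1)}\sum_{a\ne b}H(T_{ia},T_{ib})Y_{ia}Y_{ib}.
\]
Define $W_i(G)$ and $W_i(H)$ in the same way, with $|Y_{ia}|$ in place of $Y_{ia}$.

To estimate $\mu$, take $\Phi(u)=u$, $L=\lceil\frac15\log_2(N\wh g)\rceil$ and $\tau=N4^{-L}$, and let
\[
\wh\mu(t)=\frac1n\sum_{i=1}^nZ_i\bigl(\wh P_L(t,\cdot)\bigr)\,\one\bigl\{W_i\bigl(I_L(t,\cdot)\bigr)\le\tau\bigr\}.
\]
The indicator is there only to guard against heavy tails.

To estimate $R$, fix $r\in[2,\infty]$ and let $1/q+1/r=1$. For $r>2$ put
\[
\Phi_r(u)=\{u(1+\log_+u)\}^q,\qquad
k(u)=\bigl\lfloor\log_2\{u^{2-q}(1+\log_+u)^{1-q}\}\bigr\rfloor_+ ,
\]
where the subscript $+$ denotes the positive part. For $r=2$ put $\Phi_2(u)=u^2$ and $k(u)=0$. Take $\Phi=\Phi_r$, $L=\lceil\frac16\log_2(N\wh g^{\,2})\rceil$, $\tau=N4^{-L}$ and $k_i=k(\wh g/m_i)$. With $j$ and $l$ running over $\{0,\ldots,L\}$, define
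\[
\wh H_i=\sum_{j+l\le2L-k_i}\wh D_j(s,\cdot)\otimes\wh D_l(t,\cdot),\qquad
\bar H_i=\sum_{2L-k_i-1\le j+l\le2L-k_i}I_j(s,\cdot)\otimes I_l(t,\cdot).
\]
The estimator is
\[
\wh R(s,t)=\frac1n\sum_{i=1}^nZ_i(\wh H_i)\,\one\{W_i(\bar H_i)\le\tau\}-\wh\mu(s)\wh\mu(t).
\]
A curve with $m_i\ge\wh g$ is smoothed by the ordinary kernel $\wh P_L\otimes\wh P_L$. A much sparser curve contributes only to a hyperbolic cross of resolutions. Such crosses go back to Smolyak (1963). What is specific here is the dependence of the cross on the count.

To estimate $\sigma^2$ from fixed counts, let $p=2r/(r+1)$, with $p=2$ for $r=\infty$. Put $\varphi(x)=\min(x,x^p)$ and $F(y)=\E\varphi(M/y)$. Define $y_n$ and $e_n$ by
\begin{equation}\label{eq:en}
e_n=y_n^{-2}F(y_n)^{-2/r}=\{ny_nF(y_n)\}^{-1/2}.
\end{equation}
As a function of $y_n$, the middle expression decreases strictly from $\infty$ to $0$ and the last one is nondecreasing, so the solution is unique. Let $\nu_i=y_n\varphi(m_i/y_n)$. For curve $i$, divide $[0,1]$ into $\lceil m_i^2/\nu_i\rceil$ equal bins. In each bin that contains at least two of its times, pair the two with the smallest indices. Then $\wh\sigma^2$ is the average of $(Y_{ia}-Y_{ib})^2/2$ over all pairs from all curves, or zero if there are none. Differences of close observations within a curve were used for this purpose by Lin and Wang (2022).

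\section{Asymptotic theory}\label{sec:asymp}

Fix a constant $K\ge2$. We use the following conditions.
\begin{enumerate}
\item[(C1)] $1/K\le f\le K$ on $[0,1]$.
\item[(C2)] The functions $\mu$ and $R$ and their partial derivatives of order at most two are continuous and bounded by $K$.
\item[(C3)] $\E U_{ia}^4\le K^4$, and $\E\{X(t)^4\mid M=m\}\le K^4$ for all $t$ and $m$.
\item[(C4)] $\E[\{X(t)-X(s)\}^2\mid M=m]\le A(m)^2(t-s)^2$ for all $s,t,m$, where $A(M)$ has $L^r$ norm at most $K$.
\end{enumerate}
Let $\cP_2$ be the class of models satisfying (C1)--(C3). For $2<r\le\infty$, let $\cP_r$ be the class satisfying (C1)--(C4).

Condition (C2) concerns only the population as a whole. It already makes $X$ Lipschitz in mean square, which is why we regard $\cP_2$ as the case $r=2$. Condition (C4) limits how much of the roughness can be concentrated on a rare group of counts. It holds, whatever the dependence between $M$ and $X$, if the Lipschitz constant of the sample path has $L^r$ norm at most $K$. For $r=\infty$ it says that the curves at every count are Lipschitz in mean square with a common constant. No smoothness of $f$ is needed.

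Let $\rho_n=N^{-1/2}+\eta_n$. We say that an estimator $\wh\theta$ \emph{attains the minimax rate} $\rho_n$ over $\cP$ if, for all $n\ge n_0$,
\begin{align}
\sup_{\cP}\PP(\|\wh\theta-\theta\|_\infty>c\rho_n)&\le n^{-2},\label{eq:up}\\
\inf_{\wt\theta}\sup_{\cP}\PP(\|\wt\theta-\theta\|_\infty\ge c'\rho_n)&\ge
\begin{cases}1/2,&\eta_n\ge N^{-1/2},\\ 1/n,&\eta_n<N^{-1/2}.\end{cases}\label{eq:low}
\end{align}
The infimum is over all estimators, including those that know the design. The design is held fixed in both suprema. The positive constants $c,c',n_0$, and those implied by $\lesssim$ and $\asymp$, depend on the class but not on the design.

By the Borel--Cantelli lemma, (\ref{eq:up}) gives the almost sure rate $O(\rho_n)$. By (\ref{eq:low}), $\rho_n$ is the exact order of the best error bound at confidence $1-n^{-2}$. When $\eta_n\ge N^{-1/2}$ it is also exact in probability. In the remaining case the proofs give the lower bound $n^{-1/2}$ in probability.

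\subsection{Convergence rates in mean estimation}

\begin{theorem}\label{thm:mean}
For every design and every $r\in[2,\infty]$, the estimator $\wh\mu$ attains the minimax rate
$N^{-1/2}+(N\gamma_1)^{-2/5}$ over $\cP_r$.
\end{theorem}

\subsubsection*{Discussion}
\begin{enumerate}
\item This is the first rate in (\ref{eq:LH}). Unlike the lower bound of Cai and Yuan (2011), ours holds for each design separately. The least favorable perturbation of a curve with $m$ observations is proportional to $1/m$, and this produces the harmonic mean.
\item The lower bound is false for noninformative counts. Suppose that half of the curves have two observations and half have $n$. Then $\gamma_1\le4$, yet the dense half alone gives the rate $N^{-1/2}$. With informative counts, the same data are no better than a sample in which every curve has two observations.
\end{enumerate}

\subsection{Convergence rates in covariance estimation}

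Let $\Gamma_r$ solve (\ref{eq:Gamma}) with $\Phi=\Phi_r$. The following is our main result.

\begin{theorem}\label{thm:cov}
For every design and every $r\in[2,\infty]$, the estimator $\wh R$ attains the minimax rate
\[
N^{-1/2}+(N\Gamma_r^2)^{-1/3}
\]
over $\cP_r$.
\end{theorem}

\begin{theorem}\label{thm:var}
Let the counts be fixed, let $r\in[2,\infty]$, and let $e_n$ be given by \textup{(\ref{eq:en})}. Then $\wh\sigma^2-\sigma^2=O_P(e_n)$, uniformly over $\cP_r$ and over the counts. Moreover, for $n\ge n_0$,
\[
\inf_{\wt\sigma^2}\sup_{\cP_r}\PP(|\wt\sigma^2-\sigma^2|\ge c'e_n)\ge1/5.
\]
\end{theorem}

The next corollary evaluates the rates in some special designs.

\begin{cor}\label{cor:cov}
\textup{(a)} Let $M=2$ with probability $n^{-a}$ and $M=n$ otherwise, where $0<a<1$ is fixed. The minimax rate for $R$ is
\[
N^{-1/2}+n^{-(1+a)/3}(\log n)^{1/3}\quad\mbox{if } r=2,\qquad
N^{-1/2}+n^{-(1+2a/q)/3}\log n\quad\mbox{if } r>2.
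\]
\textup{(b)} If all counts equal $m$, then $e_n=\max\{(nm^2)^{-2/5},(nm)^{-1/2}\}$.

\noindent\textup{(c)} If all counts are at most $n^{1/5}$, then $e_n=(n\bar m^2)^{-2/5}$, where $\bar m=(\E M^p)^{1/p}$.
\end{cor}

\subsubsection*{Discussion}
\begin{enumerate}
\item Since $\Gamma_2^2=\gamma_2$, the second rate in (\ref{eq:LH}) is minimax over $\cP_2$. In general
$\gamma_2^{1/2}\lesssim\Gamma_r\le\gamma_q^{1/q}\le\gamma_1$, and the gap between the two ends can be a power of $n$. Take $a=1/4$ and $r=\infty$ in Corollary~\ref{cor:cov}(a). Apart from logarithms, (\ref{eq:LH}) gives $n^{-5/12}$, while the minimax rate is $n^{-1/2}$.
\item The conjugate exponent can be explained as follows, ignoring logarithms. Suppose that a curve with $m$ observations contributes to $S(m)$ coefficients of the surface. The variance is about $n^{-1}\E\{S(M)/M^2\}$. The bias is about $\E\{A(M)^2/S(M)\}$, which H\"older's inequality bounds by the $L^{r/(r-2)}$ norm of $1/S(M)$. The best allocation is $S(m)\propto m^{2-q}$, and both terms then depend on $\E M^{-q}$. The logarithm in $\Phi_r$ counts the resolutions on the boundary of a hyperbolic cross. The lower bound shows that it cannot be removed.
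\item With equal counts our model is the classical one, so Corollary~\ref{cor:cov}(b) is the classical minimax rate for $\sigma^2$. The exponent $2/5$ obtained by Li and Hsing for sparse data is therefore optimal. Lin and Wang (2022) obtained the upper bound $(nm^2)^{-2/5}+n^{-1/2}$. The minimax rate is faster than $n^{-1/2}$ once $m\gg n^{1/8}$, and it changes form at $m=n^{1/3}$. For a single regression curve, related bounds are due to Shen, Gao, Witten and Han (2020). Like theirs, our lower bound disguises a rapidly varying signal as noise.
\item The estimators $\wh R$ and $\wh\sigma^2$ use $r$, but not $K$ or $f$. We do not study adaptation to $r$.
\end{enumerate}

\subsection{Convergence rates in FPCA}

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $R$ on $L^2[0,1]$, with orthonormal eigenfunctions $\psi_1,\psi_2,\ldots$, and put $\omega_0=\infty$. For a fixed $d$, assume:
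\begin{enumerate}
\item[(C5)] $\min(\omega_{d-1}-\omega_d,\ \omega_d-\omega_{d+1})\ge\kappa>0$.
\end{enumerate}
With $L$ and $\tau$ as for $\wh\mu$, define
\[
\check R(t,s)=\frac1n\sum_{i=1}^nZ_i\bigl(\wh P_L(t,\cdot)\otimes\wh P_L(s,\cdot)\bigr)\,
\one\bigl\{W_i\bigl(I_L(t,\cdot)\otimes1\bigr)\le\tau\bigr\}-\wh\mu(t)\wh\mu(s).
\]
This kernel acts by integration in $s$, and it need not be symmetric. Order its eigenvalues by decreasing real part, and let $\wh\psi_d$ be a real eigenfunction of unit $L^2$ norm for the $d$th one. Put $\wh\psi_d=0$ if there is none. The error of an estimated eigenfunction is minimized over its sign.

\begin{theorem}\label{thm:pca}
Let $\kappa$ be sufficiently small, depending on $d$ and $K$. For every design and every $r\in[2,\infty]$, the estimator $\wh\psi_d$ attains the minimax rate $N^{-1/2}+(N\gamma_1)^{-2/5}$ over the models in $\cP_r$ that satisfy \textup{(C5)}.
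\end{theorem}

\subsubsection*{Discussion}
Hall, M\"uller and Wang (2006) discovered that eigenfunctions can be estimated at a one-dimensional rate, and Li and Hsing (2010) extended the upper bound to the uniform norm and arbitrary counts. Theorem~\ref{thm:pca} shows that this rate survives informative counts and is then optimal for each design. Only the lower bound needs $\kappa$ to be small.

\section{Two submodels}\label{sec:sub}

\subsection{Gaussian curves}

In the lower bounds above, $X$ is a mixture of Gaussian processes and depends strongly on $M$. Neither feature is responsible for the harmonic mean. Let $\mathcal G$ consist of the models in $\cP_2$ in which $X$ and the errors are Gaussian. Put
\[
\rho_\mu=n^{-1/2}+(n\gamma_1)^{-2/5},\qquad \rho_R=n^{-1/2}+(n\gamma_1^2)^{-1/3}.
\]

\begin{theorem}\label{thm:gauss}
Let $\theta$ be $\mu$ or $R$, and let $\delta>0$. The following hold for all large $n$ and every design.

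\textup{(a)} With a sufficiently large finite $r$, the estimator of Section~\ref{sec:model} satisfies
\[
\sup_{\mathcal G}\PP(\|\wh\theta-\theta\|_\infty>n^\delta\rho_\theta)\le n^{-2}.
\]

\textup{(b)} $\inf_{\wt\theta}\sup_{\mathcal G}\PP(\|\wt\theta-\theta\|_\infty\ge c'\rho_\theta/\log^3n)\ge1/5$. This remains true if each $Q_m$ must have a density within $c(\log n)^{-1/2}$ of one with respect to the law of $X$.
\end{theorem}

Thus, for Gaussian curves, every design has the same exponents as the balanced design with $\gamma_1$ observations per curve. A dependence between counts and curves that vanishes asymptotically is enough to force this.

\subsection{Smooth moments at each count}

Let $\mathcal S$ consist of the models in $\cP_2$ in which the mean and covariance of every $Q_m$ also satisfy (C2). Now both rates in (\ref{eq:LH}) can be improved.

\begin{theorem}\label{thm:strata}
For every design, the minimax rates over $\mathcal S$ for $\mu$ and $R$ are, respectively,
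\[
N^{-1/2}+\bigl(N\gamma_{2/3}^{3/2}\bigr)^{-2/5}\qquad\mbox{and}\qquad N^{-1/2}+(N\gamma_1^2)^{-1/3}.
\]
\end{theorem}

These rates are attained with equal weights and curve-specific bandwidths. For counts below the effective count, the bandwidth is proportional to $m_i^{-1/3}$ for the mean and to $m_i^{-1/2}$ for the covariance.

\section{Proofs}\label{sec:proof}

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $n$ is large and $\Phi(u)$ is one of $u^{2/3}$, $u$ and $\Phi_r(u)$. Call $g$ \emph{admissible} if it is a power of two in $[1,N^{1/4}]$ and $\E\Phi(g/M)\le5$. When $L$ is computed from such a $g$ by either formula of Section~\ref{sec:model}, we have $g\le2^L\le2N^{1/4}$.

\begin{lm}\label{lm:gram}
We have $|P_j|\lesssim I_j$. With probability $1-O(n^{-3})$, the following hold.

\textup{(a)} $\wh g$ is admissible and $\wh g\ge\frac12\min(\Gamma,N^{1/4})$.

\textup{(b)} $|\wh P_j-P_j|\lesssim\{2^j/(Ng)\}^{1/2}I_j$ for all admissible $g$ and all $j$ with $2^j\le2N^{1/4}$.
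\end{lm}

\begin{proof}
For $g\le N^{1/4}$ the variables $\Phi(g/m_i)$ are nonnegative and $O(N^{1/2})$. Let $e=\E\Phi(g/M)$. By Bernstein's inequality, their average is within $e/2+1/2$ of $e$ with probability $1-O(n^{-4})$. So $e\le1$ makes the average at most $2$, and an average at most $2$ forces $e\le5$. A union bound over $g$ proves (a).

On a cell $\Lambda$ of level $j$, let $\ell(x)\in\mathbb R^2$ consist of the first two Legendre polynomials, orthonormal for the uniform distribution on $\Lambda$. For $s,x\in\Lambda$,
\[
P_j(s,x)=2^j\ell(s)^\top V^{-1}\ell(x),\qquad V=2^j\int_\Lambda\ell\ell^\top f.
\]
The eigenvalues of $V$ lie in $[1/K,K]$, which gives $|P_j|\lesssim I_j$.

For admissible $g$, Markov's inequality gives $\PP(M<g/32)\le5/32^{2/3}<1/2$. By Hoeffding's inequality, $\sum_im_i\ge ng/128$ except with probability $e^{-n/8}$. Given the counts, each entry of the empirical version of $V$ is an average of $\sum_im_i$ i.i.d.\ variables whose size and variance are $O(2^j)$. By Bernstein's inequality its error is $O(\{2^j/(Ng)\}^{1/2})=o(1)$ with probability $1-O(n^{-4})$. A union bound and matrix inversion prove (b).
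\end{proof}

\begin{lm}\label{lm:mom}
Let $G,H\ge0$, and let $H_1,H_2$ be the two marginal integrals of $H$. Given $m_i=m$, the means of $W_i(G)$ and $W_i(H)$ are $O(\|G\|_1)$ and $O(\|H\|_1)$, and
\begin{align*}
\E\{W_i(G)^2\mid m_i=m\}&\lesssim\|G\|_1^2+\|G\|_2^2/m,\\
\E\{W_i(H)^2\mid m_i=m\}&\lesssim\|H\|_1^2+(\|H_1\|_2^2+\|H_2\|_2^2)/m+\|H\|_2^2/m^2.
\end{align*}
\end{lm}

\begin{proof}
By (C3), a product of at most four of the $|Y_{ia}|$ has bounded mean given the count and the times. Expand the square and use (C1). For $H$ there are $O(m^4)$ terms with no common index, $O(m^3)$ with one and $O(m^2)$ with two. They give the three terms of the bound. The other statements follow in the same way.
\end{proof}

\begin{lm}\label{lm:trunc}
Let $0<\rho\le1$ and $\tau=N\rho$. Let $(Z_i,W_i)$ be independent pairs with
\[
|Z_i|\lesssim W_i,\qquad \frac1n\sum_i\E W_i\lesssim1,\qquad \frac1n\sum_i\E W_i^2\lesssim N\rho^2.
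\]
Outside an event of probability $O(n^{-4})$, any numbers $\wh Z_i$ with $|\wh Z_i-Z_i|\lesssim\rho W_i$ satisfy
\[
\Bigl|\frac1n\sum_i\wh Z_i\one(W_i\le\tau)-\frac1n\sum_i\E Z_i\Bigr|\lesssim\rho.
\]
\end{lm}

\begin{proof}
Truncation changes the average mean of the $Z_i$ by $O(N\rho^2/\tau)=O(\rho)$. By Bernstein's inequality, the truncated average deviates from its mean by $O\{(N\rho^2/N)^{1/2}+\tau/N\}=O(\rho)$. The same argument gives $n^{-1}\sum_iW_i\one(W_i\le\tau)\lesssim1$. Hence replacing $Z_i$ by $\wh Z_i$ costs $O(\rho)$.
\end{proof}

We apply Lemma~\ref{lm:trunc} with $\rho=4^{-L}$ and with a fixed admissible $g$ in place of $\wh g$. On a cell of level $L$, or a product of two such cells, the truncation indicators are constant and the averages are linear in each argument. So it is enough to control two points per cell in each argument, or $O(n^{1/2})$ points in all. There are $O(\log n)$ values of $g$. A union bound and Lemma~\ref{lm:gram}(a) therefore give uniform bounds at $g=\wh g$ with probability at least $1-n^{-2}$.

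The lower bounds use two standard facts [Tsybakov (2009), Theorems 2.2 and 2.5]. Suppose that the parameters under $\PP_0,\ldots,\PP_J$ are at mutual distance at least $2\eta$. If $J=1$, every estimator errs by at least $\eta$ with probability at least $\frac14\exp\{-\KL(\PP_1,\PP_0)\}$ under one of the laws. If $J$ is large and $\KL(\PP_v,\PP_0)\le\frac1{10}\log J$ for all $v$, this holds with probability at least $1/2$. For covariance matrices $\Sigma,\Sigma'\succeq I$, the formula for the symmetrized divergence gives
\begin{equation}\label{eq:KL}
\KL\{\mathcal N(z,\Sigma),\mathcal N(z',\Sigma')\}\le|z-z'|^2+\tfrac12\|\Sigma-\Sigma'\|_F^2.
\end{equation}

In the constructions $f=1$, the errors are standard normal unless stated otherwise, and $\eps$ is a small constant. Let $B$ be smooth, with $0\le B\le1$, $B=1$ on $[-1/2,1/2]$ and $B=0$ outside $[-1,1]$. Given $L\asymp\log n$, choose $J\asymp2^{L/4}$ points $t_v\in(1/8,3/8)$ more than $2^{1-L/4}$ apart. Note that $\log J\asymp\log n$. For $j\ge L/4$ put
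\[
B_{jv}(t)=B\{2^j(t-t_v)\},\qquad \wt B_{jv}(t)=B_{jv}(t-1/2).
\]
Functions with different $v$ have disjoint supports. Because $B$ is flat in the middle, at any point at most one of all these functions has a nonzero first or second derivative.

\subsection{Proof of Theorem \ref{thm:mean}}\label{sec:pfmean}

\emph{Upper bound.} Take $Z_i=Z_i(P_L(t,\cdot))$ and $W_i=W_i(I_L(t,\cdot))$. Since $2^{5L}\asymp Ng$, Lemma~\ref{lm:mom} gives
\[
\frac1n\sum_i\E W_i^2\lesssim1+2^L\E M^{-1}\lesssim2^L/g\asymp N\rho^2.
\]
Lemma~\ref{lm:gram}(b) gives $|\wh P_L-P_L|\lesssim\rho I_L$. Because the curves have equal weights, $n^{-1}\sum_i\E Z_i=P_L\mu(t)$, whatever the laws $Q_m$. The operator $P_L$ is local and bounded and reproduces linear functions, so $\|P_L\mu-\mu\|_\infty\lesssim4^{-L}$. Lemma~\ref{lm:trunc} now yields $\|\wh\mu-\mu\|_\infty\lesssim(N\wh g)^{-2/5}$, and Lemma~\ref{lm:gram}(a) gives (\ref{eq:up}).

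\emph{Lower bound.} Suppose that $\gamma_1\le N^{1/4}$, and let $L=\lceil\frac15\log_2(N\gamma_1)\rceil$. Then $\gamma_1\le2^L$, so
\begin{equation}\label{eq:alpha}
\alpha(m):=\eps4^{-L}\gamma_1/m\le\eps2^{-L}.
\end{equation}
Let $X=0$ under $\PP_0$ and $X=\alpha(M)B_{Lv}$ under $\PP_v$. The paths have Lipschitz constant $O(\eps)$. The mean is $\eps4^{-L}B_{Lv}$ and the covariance is $\operatorname{var}\{\alpha(M)\}B_{Lv}\otimes B_{Lv}$. So these models lie in $\cP_\infty$, and their means are $\eps4^{-L}$ apart. By (\ref{eq:KL}),
\begin{equation}\label{eq:KLmean}
\KL(\PP_v,\PP_0)\lesssim n2^{-L}\E\{M\alpha(M)^2\}=\eps^2n\gamma_12^{-5L}\le\eps^2\log n.
\end{equation}
This proves the first case of (\ref{eq:low}). For the second case, use a single fixed bump and the constant $\alpha=\eps N^{-1/2}$. The divergence is again $O(\eps^2\log n)$, and the two-point bound applies. Taking $\alpha=\eps n^{-1/2}$ gives a lower bound of order $n^{-1/2}$ with probability $1/5$. \qed

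\subsection{Proofs of Theorems \ref{thm:cov} and \ref{thm:var}}

Write $\Phi=\Phi_r$ and $k=k(u)$. We have $2^k\le\max(1,u)$, and $k=0$ for $u\le1$. For $u\ge1/2$,
\begin{equation}\label{eq:k}
(1+k)2^{-k}u^2\asymp\Phi(u),\qquad (1+k)2^k\asymp\Phi(u)^{1-2/r}.
\end{equation}
This is trivial for $r=2$. For $r>2$ it follows from $2^k\asymp u^{2-q}(1+\log_+u)^{1-q}$, $1+k\asymp1+\log_+u$ and $2-q=q(1-2/r)$.

\begin{proof}[Proof of Theorem \ref{thm:cov}]
\emph{Upper bound.} Fix an admissible $g$. For a curve with $m$ observations put $u=g/m$, and note that $k\le L$. Let $H_i$ be $\wh H_i$ with $D_j$ in place of $\wh D_j$. Summing over $l$ first,
\[
H_i=P_{L-k}\otimes P_L+\sum_{j=L-k+1}^L(P_j-P_{j-1})\otimes P_{2L-k-j},
\]
and the same identity holds for $\wh H_i$. Since $2^{6L}\asymp Ng^2$, we have $2^L/(Ng)\le4^L/(Ng^2)\asymp\rho^2$. Hence Lemma~\ref{lm:gram} gives $|H_i|\lesssim\bar H_i$ and $|\wh H_i-H_i|\lesssim\rho\bar H_i$.

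The sum $\bar H_i$ has at most $2k+3$ terms, and each value of $j$ or of $l$ occurs at most twice. Thus $\|\bar H_i\|_1\lesssim1+k$, and the marginals of $\bar H_i$ have $L^2$ norm at most $2\sum_{j\le L}2^{j/2}\lesssim2^{L/2}$. The terms indexed by $(j,l)$ and $(j',l')$ have inner product
$2^{\min(j,j')+\min(l,l')}\le2^{2L-k-|j-j'|/2}$. So $\|\bar H_i\|_2^2\lesssim(1+k)2^{2L-k}$. Now let $u=g/M$. Lemma~\ref{lm:mom} gives
\[
\frac1n\sum_i\E W_i(\bar H_i)^2\lesssim\E(1+k)^2+\frac{2^L}g\,\E u+\frac{4^L}{g^2}\,\E\{(1+k)2^{-k}u^2\}.
\]
Each expectation on the right is $O\{1+\E\Phi(u)\}=O(1)$. The right side is therefore $O(4^L/g^2)=O(N\rho^2)$. Similarly $n^{-1}\sum_i\E W_i(\bar H_i)\lesssim1$, so Lemma~\ref{lm:trunc} applies.

It remains to bound the bias. We have
\begin{equation}\label{eq:bias}
\frac1n\sum_i\E Z_i(H_i)=(P_L\otimes P_L)C(s,t)-\E\sum_{\substack{j,l\le L\\ j+l>2L-k}}D_jX(s)\,D_lX(t).
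\end{equation}
The first term is $C(s,t)+O(4^{-L})$ by (C2). The sum is empty when $k=0$, and in particular when $r=2$. Otherwise its indices satisfy $j,l\ge1$, so $D_j$ and $D_l$ annihilate constants. Since $|D_j|\lesssim I_{j-1}$, Minkowski's inequality and (C4) give $\E\{D_jX(s)^2\mid M\}\lesssim A(M)^24^{-j}$. Also
\[
\sum_{j,l\le L,\ j+l>2L-k}2^{-j-l}=4^{-L}\sum_{w<k}(w+1)2^w\le4^{-L}k2^k.
\]
By (\ref{eq:k}) and H\"older's inequality, the last term of (\ref{eq:bias}) is at most a constant times
\[
4^{-L}\E\{A(M)^2\Phi(u)^{1-2/r}\}\le4^{-L}K^2\{\E\Phi(u)\}^{1-2/r}\lesssim4^{-L}.
\]
So $C$ is estimated with uniform error $O\{(N\wh g^{\,2})^{-1/3}\}$, which is the required order by Lemma~\ref{lm:gram}(a). The error of $\wh\mu\otimes\wh\mu$ is no larger, because $\Gamma_r\le\gamma_1$ and $(Ng)^{-2/5}\le(Ng^2)^{-1/3}$ for $g\le N^{1/4}$.

\emph{Lower bound.} Suppose that $\Gamma=\Gamma_r\le N^{1/4}$, and let $L=\lceil\frac16\log_2(N\Gamma^2)\rceil$, so that $\Gamma\le2^L$. Now put $u=\Gamma/m$. By (\ref{eq:Gamma}),
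\begin{equation}\label{eq:mass}
1-\Phi(1/2)\le\E\{\Phi(\Gamma/M)\one(M<2\Gamma)\}\le1.
\end{equation}
Given $M=m\ge2\Gamma$, let $X=0$. For $m<2\Gamma$, let $\mathcal J_m$ be the set of integer pairs $(j,l)\in[L/4,L]^2$ with $j+l=2L-k$. Since $k\le L$, we have $|\mathcal J_m|\asymp1+k$. Given $M=m$, let
\[
X=\eps u2^{-k}\sum_{v=1}^J\sum_{(j,l)\in\mathcal J_m}\bigl(2^{-j}\xi_{jv}B_{jv}+2^{-l}\xi'_{jv}\wt B_{lv}\bigr).
\]
Under $\PP_0$ the $\xi$'s and $\xi'$'s are independent standard normal variables. Under $\PP_v$ the same is true, except that $\xi'_{jv}=\xi_{jv}$ for this one $v$ and all $j$.

We check that these models belong to $\cP_r$. All levels are at least $L-k$, so
$\E\{X(t)^2\mid M=m\}\lesssim\eps^2u^24^{-L}\le\eps^2$. This gives (C3). At most one bump has a nonzero derivative at $t$, so (\ref{eq:k}) gives
\[
\E\{X'(t)^2\mid M=m\}\lesssim\eps^2u^24^{-k}\asymp\eps^2\Phi(u)^{2/r}.
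\]
Together with (\ref{eq:mass}) this gives (C4). The mean is zero. The covariance under $\PP_0$ is
\[
R_0=\sum_{v,j}c_j4^{-j}(B_{jv}\otimes B_{jv}+\wt B_{jv}\otimes\wt B_{jv}),\qquad 0\le c_j\lesssim\eps^2.
\]
In any partial derivative of order one or two, at most one term is nonzero at a given point. So $R_0$ and these derivatives are $O(\eps^2)$. Under $\PP_v$ the conditional covariance changes by
\[
\Delta_m=\eps^24^{-L}u^22^{-k}\sum_{(j,l)\in\mathcal J_m}(B_{jv}\otimes\wt B_{lv}+\wt B_{lv}\otimes B_{jv}).
\]
By (\ref{eq:k}), the derivatives of $\Delta_m$ of order at most two are $O\{\eps^2\Phi(u)\}$. Averaging over $M$ gives (C2).

Next, $\Delta_m(t_v,t_v+1/2)\asymp\eps^24^{-L}\Phi(u)$. By (\ref{eq:mass}), the covariance under $\PP_v$ is of order $\eps^24^{-L}$ at this point, while it vanishes there under the other laws.

Finally, the products indexed by $(j,l)$ and $(j',l')$ in $\Delta_m$ have inner product $O(2^{k-2L-|j-j'|})$. Therefore
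\[
m^2\|\Delta_m\|_2^2\lesssim\eps^42^{-6L}m^2u^42^{-k}(1+k)\asymp\eps^42^{-6L}\Gamma^2\Phi(u).
\]
Since $\Delta_m$ vanishes on the diagonal, conditioning on the counts and times and using (\ref{eq:KL}) gives
\[
\KL(\PP_v,\PP_0)\le n\E(M^2\|\Delta_M\|_2^2)\lesssim\eps^4n\Gamma^22^{-6L}\le\eps^4\log n.
\]
This proves the first case of (\ref{eq:low}). For the second, compare $X=\eps\xi$ with $X=\eps(1+N^{-1/2})\xi$, where $\xi$ is standard normal and independent of $M$. The covariances differ by at least $\eps^2N^{-1/2}$. If $1+N^{-1/2}$ is replaced by $1+\eps N^{-1/2}$, they still differ by order $N^{-1/2}$, and the divergence is $O(\eps^2\log n)$ even when the curves are observed exactly. The two-point bound applies. With $n$ in place of $N$ we get order $n^{-1/2}$ with probability $1/5$.
\end{proof}

The last argument also applies to the mean: compare $X=\eps\xi$ with $X=\eps(\xi+\eps N^{-1/2})$. In general, in the two-point arguments with a fixed bump, in Section~\ref{sec:pfmean} and in Section~\ref{sec:pfpca} below, it is understood that both hypotheses contain an additional independent term $\eps_0\zeta B_0$. Here $B_0$ is the fixed bump, $\zeta$ is standard normal, and $\eps_0$ is a small constant chosen before $\eps$. The divergence per curve is then $O(\alpha^2/\eps_0^2)$ even for exactly observed curves, and so it is bounded independently of the counts. All these two-point models are Gaussian and have noninformative counts. They belong to $\mathcal G$, $\mathcal S$ and $\cP_\infty$.

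\begin{proof}[Proof of Corollary \ref{cor:cov}]
In (a), (\ref{eq:Gamma}) gives $\Gamma_2^2\asymp n^a$, and $\Gamma_r\asymp n^{a/q}/\log n$ for $r>2$. If $y\ge\max_im_i$, the two expressions in (\ref{eq:en}) are $h^2$ and $(n\bar m^2h)^{-1/2}$, where $h=y^{1-p}\bar m^{p-2}$. These formulas agree when $y^{p-1}=n^{1/5}\bar m^{p-8/5}$, with common value $(n\bar m^2)^{-2/5}$. Under (c) this $y$ is at least $n^{1/5}$, which proves (c). In (b) it is at least $m$ exactly when $m\le n^{1/3}$. Otherwise $y_n<m$ and $y_nF(y_n)=m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Write $y=y_n$, $F=F(y_n)$ and $\varphi_i=\varphi(m_i/y)$. Then $\sum_i\nu_i=nyF=e_n^{-2}$. The number $e_n$ is the minimum over $y$ of the larger of the two expressions in (\ref{eq:en}). So it cannot increase when a count increases, and Corollary~\ref{cor:cov}(b) gives $e_n\le n^{-2/5}$.

\emph{Upper bound.} The bin width $h_i$ satisfies $m_i^2h_i\asymp\nu_i$ and $m_ih_i\le1$. By (C1), a bin yields a pair with probability of order $m_i^2h_i^2$. So the total number $S$ of pairs has mean of order $e_n^{-2}$. Its variance is at most its mean, since multinomial counts are negatively associated [Joag-Dev and Proschan (1983)]. Hence $S\asymp e_n^{-2}$ with probability tending to one.

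Let $\Xi$ be the sum of $\{X_i(T_{ia})-X_i(T_{ib})\}^2$ over the pairs. The pairs are disjoint. Given the curves and times, $S(\wh\sigma^2-\sigma^2)$ therefore has mean $\Xi/2$ and variance $O(S+\Xi)$. It suffices to show that $\E\Xi\lesssim e_n^{-1}$.

By (C2), $X$ has a mean square derivative $X'$. Put $A_i^2=\int\E X_i'(t)^2\,dt$. The $L^r$ norm of $A_i$, for $i$ uniform on $\{1,\ldots,n\}$, is $O(1)$. This follows from (C2) if $r=2$ and from (C4) otherwise. The Cauchy--Schwarz inequality within each bin gives
\[
\E\Xi\lesssim\sum_im_i^2h_i^3A_i^2\lesssim\sum_i\nu_i^3m_i^{-4}A_i^2.
\]
We have $\varphi(x)^3x^{-4}\le\varphi(x)^{1-2/r}$. For $x\le1$ this is an equality, because $3p-4=p(1-2/r)$. For $x>1$ the left side is below one. By H\"older's inequality,
\[
\E\Xi\lesssim y^{-1}\sum_i\varphi_i^{1-2/r}A_i^2\lesssim ny^{-1}F^{1-2/r}=e_n^{-1}.
\]

\emph{Lower bound.} Put $\delta=\eps e_n$. Under $\PP_0$ let $X=0$, and let the errors be $\mathcal N(0,1+\delta)$. Under $\PP_1$ let the errors be standard normal, and let $X_i=0$ if $m_i>y$. If $m_i\le y$, let $X_i$ be centered Gaussian with covariance
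\[
\delta\exp\{-(s-t)^2/w_i^2\},\qquad w_i=\nu_i/m_i^2=y^{-1}\varphi_i^{-1/r}.
\]
The last identity uses $2-p=p/r$. We may take $A(m_i)^2=2\delta y^2\varphi_i^{2/r}$, and then the squared $L^r$ norm of $A(M)$ is at most $2\delta y^2F^{2/r}=2\eps$. The derivatives of $R$ of order at most two are $O\{\delta+\E A(M)^2\}$. So both models lie in $\cP_r$.

If $m_i\le y$, the two covariance matrices of the responses of curve $i$ have the same diagonal, and (\ref{eq:KL}) bounds the divergence by $O(\delta^2m_i^2w_i)=O(\delta^2\nu_i)$. If $m_i>y$, the bound is $\delta^2m_i=\delta^2\nu_i$. The total is $O(\eps^2)$, and the two-point bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pca}}\label{sec:pfpca}

\emph{Upper bound.} Let $\check C=\check R+\wh\mu\otimes\wh\mu$ and $C_L=(P_L\otimes P_L)C$. Fix a function $\phi$ with $\|\phi\|_\infty\lesssim1$. The kernel
\[
H(x,x')=P_L(t,x)\int P_L(s,x')\phi(s)\,ds
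\]
is $O\{I_L(t,x)\}$, and replacing $P_L$ by $\wh P_L$ changes it by $O\{\rho I_L(t,x)\}$. By Lemma~\ref{lm:mom}, the variables $W_i(I_L(t,\cdot)\otimes1)$ have average second moment $O(2^L/g)=O(N\rho^2)$. Lemma~\ref{lm:trunc} gives $\|(\check C-C_L)\phi\|_\infty\lesssim\rho$.

Apply this to $\psi_d$, which is bounded by $K/\kappa$. Apply it also to the two Legendre polynomials on each cell of level $L$. The union bound still has $O(n^{1/2})$ terms for each $g$. The polynomials give $\|\check C-C_L\|_\infty\lesssim2^L\rho=\rho^{1/2}$. With Theorem~\ref{thm:mean}, the kernel $\Delta=\check R-R$ satisfies
\begin{equation}\label{eq:Delta}
\|\Delta\psi_d\|_\infty\lesssim\rho,\qquad\|\Delta\|_\infty\lesssim\rho^{1/2}.
\end{equation}

Since $R$ is self-adjoint, the spectrum of $R+x\Delta$, $0\le x\le1$, lies within $\|\Delta\|_\infty$ of that of $R$. The ranks of the Riesz projections for separated parts of the spectrum are constant in $x$ [Kato (1966), Chapter IV]. By (C5), the $d$th eigenvalue $\wh\omega$ of $\check R$ is thus simple and is the only one within $\kappa/2$ of $\omega_d$. It is real because the kernel is real.

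From $(R-\wh\omega)\wh\psi_d=-\Delta\wh\psi_d$ and the spectral theorem for $R$, we get
$|\wh\omega-\omega_d|+\|\wh\psi_d-\psi_d\|_2\lesssim\|\Delta\wh\psi_d\|_2$ for a suitable sign. The identity
\[
\wh\omega(\wh\psi_d-\psi_d)=R(\wh\psi_d-\psi_d)+\Delta\wh\psi_d-(\wh\omega-\omega_d)\psi_d
\]
then gives
\[
\|\wh\psi_d-\psi_d\|_\infty\lesssim\|\Delta\wh\psi_d\|_\infty\le\|\Delta\psi_d\|_\infty+\|\Delta\|_\infty\|\wh\psi_d-\psi_d\|_\infty.
\]
By (\ref{eq:Delta}) the last term can be absorbed on the left, and the error is $O(\rho)$.

\emph{Lower bound.} Let $\chi_1,\ldots,\chi_d$ be smooth orthonormal functions supported in $(1/2,1)$. Under $\PP_0$ let $X=\sum_{l\le d}\{2\kappa(d-l+1)\}^{1/2}\xi_l\chi_l$, where the $\xi_l$ are independent standard normal variables, independent of $M$. If $\gamma_1\le N^{1/4}$, obtain $\PP_v$ by adding $\xi_d\alpha(M)B_{Lv}$, with $\alpha$ as in (\ref{eq:alpha}). For small $\kappa$ and $\eps$ these models lie in $\cP_\infty$. They satisfy (C5), since the eigenvalues move by $o(1)$.

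The span of $\chi_d$ and $B_{Lv}$ is invariant under the new covariance. Its $d$th eigenvalue is $\omega=2\kappa+o(1)$, and the eigenfunction is proportional to
\[
\chi_d+\frac{(2\kappa)^{1/2}\,\E\alpha(M)}{\omega-\|B_{Lv}\|_2^2\,\E\alpha(M)^2}\,B_{Lv}.
\]
So the eigenfunctions are separated by order $\eps4^{-L}$, for either choice of signs. Revealing the $\xi_l$ can only increase the divergence, and (\ref{eq:KLmean}) then applies.

For the second case of (\ref{eq:low}), take a fixed bump $B_0$ supported in $(0,1/2)$. Add $\eps_0\zeta B_0$ under $\PP_0$ and $(\eps_0\zeta+\eps N^{-1/2}\xi_d)B_0$ under $\PP_1$, where $\eps_0^2\le\kappa/2$. The same calculation separates the eigenfunctions by order $\eps N^{-1/2}$, and the divergence is $O(\eps^2\eps_0^{-2}\log n)$. \qed

\subsection{Proofs of Theorems \ref{thm:gauss} and \ref{thm:strata}}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
(a) The statement for $\mu$ follows from Theorem~\ref{thm:mean}. For $R$, condition (C4) was used only for the sum in (\ref{eq:bias}). If $X$ is Gaussian, (C2) shows that $D_jX(s)$ has $L^r$ norm $O(2^{-j})$ for each finite $r$. By H\"older's inequality, Markov's inequality and (\ref{eq:k}), the term indexed by $(j,l)$ contributes at most a constant times
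\[
2^{-j-l}\,\PP(k>2L-j-l)^{1-2/r}\lesssim4^{-L}.
\]
So the upper bound of Theorem~\ref{thm:cov} holds with an extra factor $L^2$. If $\Gamma_r>n$ we are done. Otherwise (\ref{eq:Gamma}) gives $\gamma_1\le\{\Gamma_r(1+\log n)\}^q$, and hence $\Gamma_r\ge n^{-1/r}\min(\gamma_1,n)/(1+\log n)$. Take $r$ large.

(b) The term $n^{-1/2}$ was treated after the proof of Theorem~\ref{thm:cov}, so assume $\gamma_1\le n^{1/4}$. Let
\[
X(t)=\eps h\Bigl\{\xi_1B\Bigl(\frac{t-1/4}h\Bigr)+\xi_2B\Bigl(\frac{t-3/4}h\Bigr)\Bigr\}.
\]
Let $G_0$ be the standard normal law of $\xi=(\xi_1,\xi_2)$. For $\theta=\mu$, obtain $G_1$ by shifting $\xi_1$ by $\beta$. For $\theta=R$, obtain $G_1$ by giving the coordinates correlation $\beta$. We will choose $h$, $\beta$ and a function $w\ge0$ with
\begin{equation}\label{eq:w}
\E w(M)=1,\qquad\sup w\le n,\qquad\beta\sup w\le\log^{-2}n.
\end{equation}

Under $\PP_0$, $\xi$ has law $G_0$ and is independent of $M$. Let $G_0^*,G_1^*$ be the two laws conditioned on $|\xi|^2\le\log^{3/2}n$. The complement of this ball has probability smaller than any power of $n$. Under $\PP_1$, let the law of $\xi$ given $M=m$ be
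\begin{equation}\label{eq:Qm}
G_1+\{w(m)-1\}(G_1^*-G_0^*).
\end{equation}
On the ball, $dG_0/dG_1=1+O(\beta\log^{3/2}n)$. By (\ref{eq:w}), (\ref{eq:Qm}) is therefore a probability measure with density $1+O(\log^{-1/2}n)$ relative to $G_1$. Its average over $M$ is exactly $G_1$. So $X$ is Gaussian, and (C3) holds. Condition (C2) holds provided that $\beta\le h$ when $\theta=\mu$.

In total variation, (\ref{eq:Qm}) is within $n^{-2}$ of the signed measure $G_0+w(m)(G_1-G_0)$. Using the latter for all $n$ curves changes the law of the data by $o(1)$. Let $\chi^2$ be the chi-square divergence between the laws of the responses of one curve under $G_1$ and $G_0$, given its count and times. The signed law of the data has mass one, and its chi-square divergence from $\PP_0$ is at most
\[
\exp\bigl[n\E\{w(M)^2\chi^2\}\bigr]-1.
\]
So the total variation distance between $\PP_0$ and $\PP_1$ tends to zero if $n\E\{w(M)^2\chi^2\}\to0$.

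Let $\Sigma\succeq I$ be the covariance matrix of the responses under $G_0$. For a shift $z$ of their mean, $\chi^2=\exp(z^\top\Sigma^{-1}z)-1$, and here $z^\top\Sigma^{-1}z\le\min(\beta^2,|z|^2)$. For a change $\Theta$ of their covariance, $\chi^2=\det(I-\wt\Theta^2)^{-1/2}-1$ with $\wt\Theta=\Sigma^{-1/2}\Theta\Sigma^{-1/2}$, and here $\|\wt\Theta\|_F^2\le\min(2\beta^2,\|\Theta\|_F^2)$. Averaging over the times, $\E(\chi^2\mid M=m)$ is $O(m\beta^2h^3)$ for $\mu$ and $O(m^2\beta^2h^6)$ for $R$.

For $\mu$, take $h=(n\gamma_1)^{-1/5}$, $\beta=h/\log^2n$ and $w(m)=\gamma_1/m$. Since $\gamma_1h\le1$, (\ref{eq:w}) holds. Also $n\E(w^2\chi^2)\lesssim\log^{-4}n$. The means differ by $\eps h^2/\log^2n$.

For $R$, note that $1/\gamma_1\le2/n+\sum_{1\le j\le\log_2n}2^{1-j}\PP(M\le2^j)$. So for some $m_0$ the probability $\pi=\PP(M\le m_0)$ satisfies $\pi/m_0\gtrsim1/(\gamma_1\log n)$. Take $h=(n\pi m_0^2)^{-1/6}$, $\beta=\pi/\log^2n$ and $w(m)=\one(m\le m_0)/\pi$. Again $h\to0$, (\ref{eq:w}) holds and $n\E(w^2\chi^2)\lesssim\log^{-4}n$. The covariances differ by
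\[
\eps^2\beta h^2=\eps^2n^{-1/3}(\pi/m_0)^{2/3}/\log^2n\gtrsim(n\gamma_1^2)^{-1/3}/\log^3n.
\]
In both cases no test separates $\PP_0$ from $\PP_1$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strata}]
For $\mu$ take $\Phi(u)=u^{2/3}$ and $k=\lfloor\frac13\log_2u\rfloor_+$. For $R$ take $\Phi(u)=u$ and $k=\lfloor\frac12\log_2u\rfloor_+$. The effective counts are $\gamma_{2/3}^{3/2}$ and $\gamma_1$. In both cases $4^k\asymp\Phi(u)$ for $u\ge1/2$. Choose $L$ by the corresponding formula of Section~\ref{sec:model}, and put $j=L-k$.

For the upper bounds let $u=g/m_i$. Use the kernel $\wh P_j$ or $\wh P_j\otimes\wh P_j$ for curve $i$, and truncate with $I_j$ or $I_j\otimes I_j$. Since each $Q_m$ has smooth moments, the bias is $O(4^{-L}\E4^k)=O(4^{-L})$. By Lemma~\ref{lm:mom}, the average second moments are at most constant multiples of
\[
1+\frac{2^L}g\E(u2^{-k})\lesssim\frac{2^L}g
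\qquad\mbox{and}\qquad
1+\frac{2^L}g\E u+\frac{4^L}{g^2}\E(u^24^{-k})\lesssim\frac{4^L}{g^2}.
\]
Lemmas~\ref{lm:gram} and~\ref{lm:trunc} give (\ref{eq:up}) as before.

For the lower bounds we may assume $\Gamma\le N^{1/4}$. Compute $L$ from $\Gamma$ and put $u=\Gamma/m$, so that $j\ge L/2$. Let $X=0$ when $m\ge2\Gamma$. Otherwise, for $\mu$, let $X=0$ under $\PP_0$ and $X=\eps4^{-j}B_{jv}$ under $\PP_v$. For $R$, let
\[
X=\eps2^{-j}\sum_v(\xi_vB_{jv}+\xi_v'\wt B_{jv}),
\]
with independent standard normal coefficients, except that $\xi_v'=\xi_v$ under $\PP_v$. These models lie in $\mathcal S$. By (\ref{eq:mass}), the parameters are separated by order $4^{-L}$. By (\ref{eq:KL}), the divergence for a curve with $m$ observations is at most a constant times
\[
\eps^2m2^{-5j}\lesssim\eps^22^{-5L}\Gamma\Phi(u)
\qquad\mbox{or}\qquad
\eps^4m^22^{-6j}\lesssim\eps^42^{-6L}\Gamma^2\Phi(u),
\]
respectively. The total is $O(\eps^2\log n)$ in both cases, and (\ref{eq:low}) follows.
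\end{proof}

\begin{thebibliography}{99}

\bibitem{BHH} Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

\bibitem{BH} Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

\bibitem{CY} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Ann. Statist.} \textbf{39} 2330--2355.

\bibitem{HMW} Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} \textbf{34} 1493--1517.

\bibitem{HSW} Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. \emph{Biometrika} \textbf{88} 1121--1134.

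\bibitem{JP} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} \textbf{11} 286--295.

\bibitem{K} Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer, New York.

\bibitem{LH} Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{Ann. Statist.} \textbf{38} 3321--3351.

\bibitem{LW} Lin, Z. and Wang, J.-L. (2022). Mean and covariance estimation for functional snippets. \emph{J. Amer. Statist. Assoc.} \textbf{117} 348--360.

\bibitem{SGWH} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} \textbf{48} 3589--3618.

\bibitem{S} Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} \textbf{4} 240--243.

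\bibitem{T} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{WDS} Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. \emph{Biometrics} \textbf{59} 36--42.

\bibitem{YY} Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

\bibitem{YMW} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} \textbf{100} 577--590.

\bibitem{ZW16} Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} \textbf{44} 2281--2321.

\bibitem{ZW18} Zhang, X. and Wang, J.-L. (2018). Optimal weighting schemes for longitudinal and functional data. \emph{Statist. Probab. Lett.} \textbf{138} 165--170.

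\bibitem{ZWY} Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.

\end{thebibliography}

\end{document}
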